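# The Cost of an Iteration Limit in the Error Exponent of SC-LDPC Codes on the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations a decoder for spatially coupled low-density parity-check codes needs before it fails no more often than a decoder with no iteration limit. We study the semi-structured regular ensemble, with variable degree at least three, over the binary erasure channel. The component length $N$ tends to infinity, and a frame is lost if some position retains a small fixed fraction of erased bits. Every fixed budget that suffices according to density evolution still multiplies the frame error rate by a factor exponential in $N$. For full belief propagation on a fixed chain, and erasure probabilities in an interval just below the threshold, $I$ iterations lose $e^{-(\kappa+o(1))I}$ in the error exponent. Here $1/\kappa=1/a+1/b$, where $a$ and $b$ are the growth and decay rates of a branching process attached to a most likely stall. In this setting, order $\log N$ iterations are necessary and sufficient for the two error rates to agree asymptotically. For sliding window decoding of long chains, the exponent is zero if the decoding wave is slower than the window. If the wave is faster, the exponent converges to that of unlimited decoding as the window size and the initial budget grow.

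***Index Terms:*** Error exponents, iteration-limited decoding, spatially coupled LDPC codes, window decoding.

## I. Introduction

Spatially coupled low-density parity-check (SC-LDPC) codes [1] approach the capacity of the binary erasure channel (BEC) under belief propagation (BP) decoding [2]. Decoding starts at the ends of the coupled chain and travels inward as a wave. A practical decoder follows the wave with a sliding window [3] and has a limited budget of iterations. It can therefore lose a frame in two ways. It may *stall* in a stopping set, or it may *time out* on a frame that further iterations would have recovered.

For infinite component length $N$, the effect of the budget is governed by the speed of the wave, which is studied in [4]–[6] and, for window decoding, in [7]. For uncoupled codes, Korada and Urbanke [8] studied the exchange of the limits in length and iterations. Mori *et al.* [9] computed the $1/N$ correction to the bit error rate at a fixed iteration. Jiang *et al.* [10] showed that parallel peeling of a random hypergraph below its threshold typically ends after order $\log\log N$ rounds. These results concern typical frames or polynomially small corrections. They do not compare timeouts with stalls when both are exponentially rare.

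Finite-length scaling laws [11] were brought to SC-LDPC codes by Olmos and Urbanke [12] and refined in [13]. Sokolovskii, Graell i Amat, and Brännström [14] extended them to a limited number of iterations. Their laws rest on diffusion approximations and fit simulations well, and a recent survey [15] presents them as the state of the art.

In the constant propagation law of [14], the frame error rate (FER) equals that of unlimited decoding once a single wave has time to cross the chain. In the Gaussian law, the exponent of a timeout grows linearly with the budget. Both laws thus predict that a budget independent of $N$ makes timeouts negligible. On the other hand, the iterated Ornstein–Uhlenbeck model of [14] has a heavier tail on the slow side, and Klaiber *et al.* [16] observed window decoders that lose track of the wave.

This paper asks whether the limited and unlimited FER curves of the ensemble itself ever merge. We count only failures that leave at least $\beta N$ erased bits at some position, for a small fixed $\beta$, and prove three results.

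1. They do not merge for any fixed budget, even when density evolution predicts success. Timeouts are exponentially more likely than stalls, under both full BP and window decoding (Theorem 1).
2. For full BP on a fixed chain, in an interval just below the threshold, we identify the exact rate at which the loss in exponent decays with the budget. The curves merge at a budget of order $\log N$ (Theorem 2).
3. For window decoding of long chains, any fixed number of iterations per shift that keeps the window slower than the wave attains the unlimited exponent, in the limit of a large window and a large initial budget. A window faster than the wave has exponent zero (Theorem 3).

The mechanism behind the second result is a stall that narrowly fails to happen. The number of degree-one check nodes falls from order $N$ to some level $K$ at a rate $b$, and then recovers at a rate $a$. This takes about $(1/a+1/b)\log(N/K)$ iterations and is $e^{\Theta(K)}$ times as likely as a true stall. The main step is to prove that the most likely stalls are unstable, so that $a>0$.

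## II. Preliminaries

We use the semi-structured $(d_v,d_c,L,N)$ ensemble of [12], with $3\le d_v<d_c$. Each position $i=0,\dots,L-1$ holds $N$ variable nodes (VNs). Each position $u=0,\dots,L+d_v-2$ holds $n=d_vN$ sockets, grouped into check nodes (CNs) of $d_c$ sockets. We write $i\sim u$, or $u\sim i$, if $i\le u<i+d_v$.

A VN at $i$ has one edge to each $u\sim i$. At each $u$, an independent uniform permutation matches edges to sockets. Near the ends, dummy edges that are never erased make up the number $n$. The *unterminated* ensemble has all positions $i,u\ge0$. A *realization* consists of the permutations and the erasure pattern.

The *degree* of a CN in a set $R$ of VNs is its number of neighbors in $R$. A *stopping set* has no CN of degree one, and the *core* is the largest erased stopping set. The *height* of $R$ is the largest number of its VNs at a single position.

An iteration of *full BP* recovers every VN that is the only unrecovered neighbor of some CN [17, Thm. III.1]. With unlimited iterations, the core remains.

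The *window decoder* of size $W\ge d_v$ works on the unterminated ensemble. When its window is at $x$, it applies the same rule, restricted to VNs at positions $\ge x$ and CNs at positions $<x+W$. It performs $I_{\rm in}$ iterations at $x=0$ and $I_{\rm s}$ iterations at each later $x$.

Either decoder *fails* if one of the positions $0,\dots,L-1$ retains at least $\beta N$ erased bits. We write $P_{\rm f}(I)$ for the failure probability with budget $I$, and $P_{\rm f}(\infty)$ for that of the same decoder with unlimited iterations. In all cases only finitely many positions matter.

The erasure probability $\epsilon$ lies in a fixed compact interval $J\subset(0,1)$. Throughout, $0<\beta\le\beta_0$, where $\beta_0$ is a sufficiently small constant depending only on $d_v$, $d_c$ and $J$. Positive constants $c,C$ may change from line to line and never depend on $N$. All estimates are for large $N$.

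### A. Density Evolution

Density evolution starts from $q^{(0)}_u=1$ and iterates $q_u^{(\ell+1)}=F_u(q^{(\ell)})$, where

$$F_u(q)=g\Big(\frac{\epsilon}{d_v}\sum_{i\sim u}\ \prod_{u'\sim i,\,u'\ne u}q_{u'}\Big),\qquad g(x)=1-(1-x)^{d_c-1}.\tag{1}$$

After $\ell$ iterations, the fraction of unrecovered bits at $i$ converges in probability to $p_i^{(\ell)}=\epsilon\prod_{u\sim i}q_u^{(\ell)}$. The analogous statement holds for any fixed schedule [18]. The threshold $\epsilon^*$ of the terminated chain is the supremum of those $\epsilon$ for which $q^{(\ell)}\to0$. Since $d_v\ge3$,

$$F_u(q)\le d_c\max_{|u'-u|<d_v}q_{u'}^2.\tag{2}$$

On the unterminated chain we set $q_u=0$ for $u<0$, which makes (1) translation invariant. By induction, $q_u^{(\ell)}$ is nondecreasing in $u$ and nonincreasing in $\ell$. The *speed of the wave* is

$$V=\sup\{\nu\ge0:\ q^{(\ell)}_{\lfloor\nu\ell\rfloor}\to0\},\qquad\sup\emptyset=0 .$$

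### B. Peeling Decoding

An iteration can be split into *steps*, each of which recovers one VN through one degree-one CN. The *state* $s$ lists the number $v_i$ of unrecovered VNs at each $i$ and the number $r_{u,j}$ of CNs of residual degree $j\ge1$ at each $u$. Put

$$n_u=\sum_{i\sim u}v_i,\qquad z_u=r_{u,1},\qquad k=\sum_u z_u .$$

We call $s/N$ the *profile* and measure distances between profiles in $\ell^1$. A step changes $s$ by a bounded amount.

Given the history of the decoder, the residual edges at each position are matched uniformly and independently to the residual sockets [19], [12]. Indeed, the decoder only needs to expose the edges of the VNs that it removes.

### C. Switchings

A CN is *empty* if it has no erased neighbor. A realization is *ample* if every VN position has at least $\rho N$ unerased VNs, and every CN position has at least $\rho N$ empty CNs and at least $\rho N$ CNs with exactly one erased neighbor. By Azuma's inequality, there are $\rho,c_0>0$, depending only on the degrees and $J$, such that each position violates this with probability at most $e^{-c_0N}$.

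Describe the erased graph $G$ by the sockets of its VNs, ignoring VN labels. With $(x)_j$ the falling factorial,

$$\Pr(G)=\prod_i (N)_{v_i}\,\epsilon^{v_i}(1-\epsilon)^{N-v_i}\Big/\prod_u(n)_{n_u}.$$

Thus moving an edge to a free socket preserves $\Pr(G)$. Adding a VN on given free sockets multiplies it by at least $cN^{1-d_v}$, as long as $\rho N/2$ unerased VNs remain at that position.

We use the switching method [20] in the following form. Suppose each graph in $A$ has modifications in $A'$ whose probability ratios sum to at least $p$, and each graph in $A'$ arises in at most $p'$ ways. Then

$$\Pr(A')\ge(p/p')\Pr(A).\tag{3}$$

## III. Comparing the Probabilities of Rare Events

The first lemma turns a set with few degree-one CNs into a stopping set. Let $\varphi(x)=x\log(e/x)$.

**Lemma 1.** *Let $U$ be a set of CN positions, and let $0<\delta_u\le\rho/2$ for $u\in U$. Suppose that every realization in an event $A$ is ample and has an erased set $R$ with at most $\delta_uN$ degree-one CNs at each $u\in U$. Let $R'$ be $R$ without the VNs that are its only member at their position.*

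*Call a realization repaired if it arises from one in $A$ by moving at most $\delta_uN+C$ edges of $R'$ at each $u\in U$ to empty CNs, so that $R'$ has no degree-one CN in $U$. The set $A'$ of repaired realizations satisfies*

$$\Pr(A)\le\exp\Big(CN\sum_{u\in U}\varphi(\delta_u)\Big)\Pr(A'),$$

*where $C$ depends only on the degrees. If $R$ is a residual set of the decoder and $U$ contains all positions, the repaired core lies between $R'$ and $R$.*

*Proof.* At each $u\in U$, select the edges of $R'$ at its degree-one CNs. If there is exactly one, then $R'$ meets a second CN at $u$, and we also select all edges of $R'$ there. The number $m$ of selected edges is then not $1$, so they fit into $\lfloor m/2\rfloor$ empty CNs in pairs and at most one triple.

Let $S_u$ consist of the sockets of the selected edges and of these empty CNs. Then $|S_u|\le C\delta_uN$, so the family $(S_u)$ has at most $\exp(CN\sum\varphi(\delta_u))$ possible values. Fix the value that is most probable on $A$, and shuffle the contents of each $S_u$ uniformly. The shuffle preserves the law of the realization. It produces the desired placement with probability at least $\prod_u2^{-|S_u|}$, which proves the inequality.

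The CNs that recovered the erased VNs outside a residual set $R$ are neither empty nor adjacent to $R$. They are unchanged, so those VNs are still recovered. ∎

Apply Lemma 1 to $\lceil\beta N\rceil$ erased VNs at position $0$. For small $\beta_0$, this gives for both decoders

$$P_{\rm f}(\infty)\ge e^{-c_0N/2}.\tag{4}$$

We call an event *negligible* if its probability is at most $e^{-cN}P_{\rm f}(\infty)$ for some $c>0$. By (4), the realizations that are not ample form a negligible event.

The second lemma shows that a small random perturbation is unlikely to preserve a rare event. A *move* does one of two things, each with probability $1/2$:

- it resamples a uniformly chosen erasure indicator;
- it chooses a CN position and two edges there, uniformly and independently, and exchanges their sockets.

Let $\omega_0,\omega_1,\dots$ be the resulting stationary, reversible chain of realizations. The proof combines an exchangeable pair with a Poisson equation, an idea taken from Chatterjee [21].

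**Lemma 2.** *Let $X$ be a function of the realization that changes by at most $\Lambda$ under any move. Suppose $\mathbb EX\le(\beta-\eta)N$, where $\Lambda,\eta>0$ are constants. There are $c,\gamma_0>0$ such that, for $m\le\gamma_0N$ and all events $A_1,A_2\subseteq\{X\ge\beta N\}$,*

$$\Pr(\omega_0\in A_1,\ \omega_m\in A_2)\le e^{-cm}\big(\Pr(A_1)+\Pr(A_2)\big).$$

*Proof.* Let $Q$ be the transition operator. Couple a chain with an arbitrary start to a stationary one. In both, give the resampled indicator the same value, or send the same edge to the same socket [22, Sec. 8.2].

The number $\Delta$ of disagreeing edges and indicators never increases. It decreases if the chosen indicator disagrees, or if the chosen edge and socket both disagree. This has probability at least $c(\Delta/N)^2$. Hence $\mathbb E\Delta\le CN/t$ after $tN$ moves. For a large constant integer $t$, it follows that $Q^{tN}X\le(\beta-2\eta/3)N$ everywhere.

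Put $\Phi=N^{-1}\sum_{j<tN}Q^jX$. Two realizations that differ by one move still differ by at most one after undergoing the same moves. Therefore $\Phi$ changes by at most $t\Lambda$ per move. Moreover,

$$Q\Phi-\Phi=(Q^{tN}X-X)/N\le-\eta/3\quad\text{wherever }X\ge(\beta-\eta/3)N .$$

A chain started in $\{X\ge\beta N\}$ stays in this region for $\eta N/(3\Lambda)$ moves. From such a start, Azuma's inequality bounds the probability of $\Phi(\omega_m)\ge\Phi(\omega_0)$ by $e^{-cm}$.

Now split the event in the lemma according to the sign of $\Phi(\omega_m)-\Phi(\omega_0)$. Apply this bound to the chain in one case and to its time reversal in the other. ∎

## IV. Error Exponents: A Fixed Number of Iterations

**Theorem 1.** *Fix $L$ and consider full BP, or window decoding with a fixed $W$. Fix a finite budget $I$ for which density evolution leaves a fraction smaller than $\beta$ at each of the positions $0,\dots,L-1$. Then there is $c>0$ such that*

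$$P_{\rm f}(I)\ge e^{cN}P_{\rm f}(\infty)\quad\text{for all large }N .$$

*Proof.* Let $X$ be the largest number of bits that the limited decoder leaves at one of these positions. The fate of a bit depends on a neighborhood of bounded radius, so a move changes $X$ by at most a constant $\Lambda$. By assumption, $\mathbb EX\le(\beta-\eta)N$ for some $\eta>0$.

We first create a margin above $\beta N$. For each $i<L$, take a finite rooted tree with all its VNs at position $i$. Its internal CNs have two VNs each, and its leaves are CNs. Choose it so deep that the limited decoder cannot recover the root. If the tree is a component of the erased graph, the unlimited decoder recovers all of it.

A tree with $j$ VNs has $(d_v-1)j+1$ CNs. The ways of adding a copy on the empty CNs of an ample graph therefore have total probability ratio at least

$$cN^{(1-d_v)j}N^{(d_v-1)j+1}=cN .$$

The addition does not affect any other component. By (3), the event that the unlimited decoder fails, the realization is ample, and there are fewer than $\gamma N$ copies at $i$ has probability at most $C\gamma P_{\rm f}(\infty)$.

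Let $A_1$ be the event that the unlimited decoder fails and every position $i<L$ has at least $\gamma N$ copies. For small $\gamma$, we get $\Pr(A_1)\ge P_{\rm f}(\infty)/2$. On $A_1$ we have $X\ge(\beta+\gamma)N$.

Take $m=\lfloor\min(\gamma_0,\gamma/\Lambda)N\rfloor$ and $A_2=\{X\ge\beta N\}$. Then $\omega_0\in A_1$ forces $\omega_m\in A_2$. Lemma 2 gives $\Pr(A_1)\le2e^{-cm}P_{\rm f}(I)$. ∎

## V. Error Exponents: Full BP Decoding Near the Threshold

### A. General Form of the Law

In this section $L$ is fixed, and we assume

$$\epsilon<\epsilon^*\quad\text{and}\quad P_{\rm f}(\infty)\ge e^{-\beta N/2}\ \text{ for all large }N.\tag{W}$$

The second condition ensures that small stopping sets do not dominate the FER. It holds on an interval below the threshold, as the next lemma shows. We write $D_{\rm KL}$ for the binary relative entropy.

**Lemma 3.** *If $\epsilon^*$ lies in the interior of $J$, then (W) holds for every $\epsilon<\epsilon^*$ in $J$ with $L\,D_{\rm KL}(\epsilon^*\|\epsilon)<\beta/2$.*

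*Proof.* For $\epsilon'$ slightly above $\epsilon^*$, density evolution converges to a nonzero fixed point. There, $\max_u q_u\ge1/d_c$ by (2), and $q_u^2\le d_c\max_ip_i$ by (1). Hence $\max_i p_i\ge d_c^{-3}>\beta$.

Fix $\delta>0$. Under $\epsilon'$, with probability tending to one, the realization is ample and some residual set has height at least $\beta N$ and at most $\delta N$ degree-one CNs. Under $\epsilon$, this event has probability at least $\exp(-NL\,D_{\rm KL}(\epsilon'\|\epsilon)-o(N))$. Apply Lemma 1, with $\delta$ and $\epsilon'-\epsilon^*$ small. ∎

Let $\mathcal F$ be the event that the unlimited decoder fails. A profile $\sigma=(\bar v_i,\bar r_{u,j})$ is *dominant* if every neighborhood $\mathcal U$ of it satisfies

$$\limsup_{N\to\infty}\frac1N\log\Pr(\text{the profile of the core lies in }\mathcal U\mid\mathcal F)=0 .$$

The set $\Sigma$ of dominant profiles is compact, and its members have no degree-one CNs. A finite cover shows that $\Sigma$ is nonempty, and that failure outside any fixed neighborhood of $\Sigma$ is negligible.

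To $\sigma\in\Sigma$ we attach a branching process whose types are the CN positions. Put $\bar n_u=\sum_{i\sim u}\bar v_i$ and $\pi_u=2\bar r_{u,2}/\bar n_u$. An individual of type $u$ chooses $i\sim u$ with probability $\bar v_i/\bar n_u$. Then, independently for each $u'\sim i$ other than $u$, it has one child of type $u'$ with probability $\pi_{u'}$.

Let $e^{a(\sigma)}$ be the Perron root of the mean matrix. Let $e^{-b(\sigma)}$ be the Perron root for the process conditioned on extinction. Define

$$\frac1{\kappa(\sigma)}=\frac1{a(\sigma)}+\frac1{b(\sigma)},\qquad\kappa_-=\min_{\Sigma}\kappa,\qquad\kappa_+=\max_\Sigma\kappa .$$

**Theorem 2.** *Consider full BP on a fixed terminated chain, and assume (W).*

*(a) The functions $a$ and $b$ are well defined, positive and continuous on $\Sigma$. Hence $0<\kappa_-\le\kappa_+<\infty$.*

*(b) For every $\eta>0$ there are $C_\eta,I_0,N_0$ such that, for all $I\ge I_0$ and $N\ge N_0$,*

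$$Ne^{-(\kappa_++\eta)I}-C_\eta\ \le\ \log\frac{P_{\rm f}(I)}{P_{\rm f}(\infty)}\ \le\ Ne^{-(\kappa_--\eta)I}+\eta .$$

*(c) As $I\to\infty$, the loss in exponent satisfies*

$$\limsup_{N\to\infty}\frac1N\log\frac{P_{\rm f}(I)}{P_{\rm f}(\infty)}=e^{-(\kappa_-+o(1))I}.$$

In particular, the ratio of the two error rates tends to $1$ if $I\ge(1+\eta)\kappa_-^{-1}\log N$. It tends to infinity if $I\le(1-\eta)\kappa_+^{-1}\log N$.

### B. Dominant Stalls Are Unstable

**Lemma 4.** *Every $\sigma\in\Sigma$ has $\max_i\bar v_i\ge2\beta$. All of its coordinates $\bar v_i$, $\bar r_{u,2}$ and $\bar r_{u,3}$ are positive.*

*Proof.* The first claim is a first-moment bound of the kind used in [23]. The probability that $j$ given edges at one position occupy at most $j/2$ CNs is at most $(Cj/n)^{j/2}$. By convexity of $x\log x$, the expected number of stopping sets with $x_iN$ VNs at each $i$ is at most

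$$\exp\Big(N\sum_ix_i\Big[\log\frac e{x_i}+\frac{d_v}2\log(Cx_i)\Big]\Big).$$

If all $x_i\le2\beta_0$, this is at most $e^{-N\sum x_i}$. So a stopping set of height in $[\beta N,2\beta N]$ exists with probability at most $(N+1)^Le^{-\beta N}$. By (W), this is negligible.

For the second claim we use switchings on ample graphs whose core is within $C\gamma$ of $\sigma$, with $\gamma$ small. Degrees refer to the core. To *anchor* an edge at $u$, choose a degree-two CN and an empty CN there. Then place the given edge and the two core edges of the former on the latter. If $\bar r_{u,2}>0$, this can be done in at least $cN^2$ ways. Given the new CN, the two core edges can be put back in at most $CN$ ways.

1. Suppose $\bar n_u>0=\bar r_{u,2}$. Take one core edge from each of two CNs of degree at least three, and put both on an empty CN. In (3), $p\ge cN^3$. The new CN is one of at most $C\gamma N$ of degree two, so $p'\le C\gamma N^3$.

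2. Suppose $\bar r_{u,2}>0=\bar r_{u,3}$. Anchor separately the two core edges of a degree-two CN. Here $p\ge cN^5$ and $p'\le C(\gamma N)^2N^3$.

3. Suppose that case 1 occurs nowhere, and that $\bar v_i=0<\bar v_{i'}$ with $|i-i'|=1$. Add two VNs at $i$. At the one position $u\sim i$ with $u\not\sim i'$, let them share an empty CN. Anchor their other $2(d_v-1)$ edges separately. Here $p\ge cN^{2d_v-1}$. One new VN determines the other, so $p'\le C\gamma N\cdot N^{2(d_v-1)}$.

In each case the old core, together with any added VNs, is a stopping set. All other VNs are still recovered, as in Lemma 1. Thus failure is preserved and the state of the core changes by a bounded amount.

For small $\gamma$ we have $p/p'\ge2$. The switching can be repeated $\lfloor\gamma N\rfloor$ times, with $\rho/2$ in place of $\rho$. Ample failures within $\gamma$ of $\sigma$ therefore have probability at most $2^{-\lfloor\gamma N\rfloor}P_{\rm f}(\infty)$. This contradicts dominance, so none of the three cases occurs. ∎

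By Lemma 4, $0<\pi_u<1$. The mean matrix $\mathbf M$ is primitive, because $d_v\ge3$. Its nonzero entries are bounded below on the compact set $\Sigma$. Let $\psi$ satisfy $\mathbf M\psi=e^a\psi$ and $\min_u\psi_u=1$. Define

$$f_u(\theta)=-\log\sum_{i\sim u}\frac{\bar v_i}{\bar n_u}\prod_{u'\sim i,\,u'\neq u}\big(1-\pi_{u'}+\pi_{u'}e^{-\theta_{u'}}\big).$$

Then $f(0)=0$ and $Df(0)=\mathbf M$. Each $f_u$ is strictly concave along positive rays. Vector inequalities below are componentwise, and $z'$ denotes the value of $z$ one iteration later.

**Lemma 5.** *Let $\sigma\in\Sigma$, let $\theta$ range over a bounded set, and let $\delta$ be small. From any state with profile within $\delta$ of $\sigma$,*

$$\mathbb E\,e^{-\theta\cdot z'}=\exp\big(-f(\theta)\cdot z+O(\delta k)\big).\tag{5}$$

*Suppose further that $\theta>0$ and $f(\theta)<\theta$. Then for each small $\delta$ there is $\delta'>0$ such that, from any state within $\delta'$ of $\sigma$, the decoder halts within $\delta$ of $\sigma$ with probability at least $\frac12e^{-\theta\cdot z}$.*

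*Proof.* We have $k\le\delta N$. First expose the edges at the $k$ degree-one CNs, one at a time. An edge at $u$ belongs to a new VN at $i$ with probability $\bar v_i/\bar n_u+O(\delta)$. It belongs to a VN already found with probability $O(\delta)$.

Next expose the sockets of the remaining edges of these VNs. Each such edge at $u$ raises $z'_u$ by one with probability $\pi_u+O(\delta)$, lowers it by one with probability $O(\delta)$, and otherwise leaves it unchanged. Taking conditional expectations in reverse order gives (5).

If $f(\theta)<\theta$ and $\delta$ is small, (5) shows that

$$\exp\Big(-\theta\cdot z_\ell-c\sum_{j<\ell}k_j\Big)$$

is a submartingale in the iteration number $\ell$ while the profile stays within $\delta$ of $\sigma$. Leaving this ball from within $\delta/2$ requires $\sum k_j\ge c\delta N$. Optional stopping gives

$$e^{-\theta\cdot z}\le\Pr(\text{halt inside the ball})+e^{-c\delta N}.$$

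Choose $\delta'$ so small that the last term is at most half the left side. ∎

*Proof of Theorem 2(a).* Suppose $a(\sigma)\le0$. Then $f(\eta\psi)<\eta\mathbf M\psi\le\eta\psi$ for every $\eta>0$, so Lemma 5 applies with $\theta=\eta\psi$ and $\delta<\beta$.

Let $A$ be the event that the core is within $\gamma$ of $\sigma$, and perform $m=\lfloor\gamma N\rfloor$ moves. The moves touch at most $2m$ VNs, chosen independently of $\omega_0$. Delete these VNs from the core of $\omega_0$. What remains is a subgraph of the erased graph of $\omega_m$, and it is uniformly wired given its state.

On $A$, this state is within $C\gamma$ of $\sigma$ and has $k\le2d_vm$. For small $\gamma$, Lemmas 4 and 5 give

$$\Pr(\omega_0\in\mathcal F,\ \omega_m\in\mathcal F)\ge\tfrac12e^{-C\eta m}\Pr(A).$$

Since $\epsilon<\epsilon^*$, the height $X$ after a suitable fixed number of iterations has $\mathbb EX\le\beta N/2$. Also $\mathcal F\subseteq\{X\ge\beta N\}$. Lemma 2 bounds the left side by $2e^{-cm}P_{\rm f}(\infty)$, with $c$ independent of $\eta$ and $\gamma$. Choosing $C\eta<c$ makes $A$ negligible, which contradicts dominance. Hence $a>0$.

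For a primitive supercritical branching process, the vector of extinction probabilities is the unique fixed point of the generating function with all entries below one [24, Ch. V]. These entries are positive because $\pi_u<1$. Write them as $e^{-w_u}$, so that $w>0$ and $f(w)=w$.

The process conditioned on extinction has the primitive mean matrix $\hat{\mathbf M}=Df(w)$. Strict concavity of $t\mapsto f(tw)$ gives $\hat{\mathbf M}w<w$, so $b>0$. The implicit function theorem now shows that $w$ is continuous in $\sigma$. Hence so are $a$ and $b$. ∎

### C. Entering and Leaving a Near-Stall

Let $\hat{\mathbf M}\hat\psi=e^{-b}\hat\psi$ with $\min_u\hat\psi_u=1$. By compactness, all constants below can be chosen uniformly over $\Sigma$. Fix a small $\eta>0$. Constants written $C$ do not depend on $\eta$, while $c$ and $C_\eta$ may. None depends on $I$.

Let $H$ be the event that the decoder halts within $\delta$ of $\sigma$, and let $h(s)$ be its probability from state $s$. We take $\delta<\beta$, so that $H\subseteq\mathcal F$.

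**Lemma 6.** *There are $\delta>\delta'>0$ such that every state within $\delta'$ of $\sigma$ satisfies*

$$\tfrac12e^{-Ck}\le h(s)\le e^{-ck}.\tag{6}$$

*From such a state, with probability at least $1-4e^{-ck}$,*

$$e^{a-\eta}\,\psi\cdot z\le\psi\cdot z'\le e^{a+\eta}\,\psi\cdot z .\tag{7}$$

*Conditionally on $H$, with probability at least $1-4e^{-ck}$,*

$$e^{-b-\eta}\,\hat\psi\cdot z\le\hat\psi\cdot z'\le e^{-b+\eta}\,\hat\psi\cdot z .\tag{8}$$

*Proof.* Let $0<\eta'<1/2$. Strict concavity gives $f((1+\eta')w)<(1+\eta')w$. Lemma 5 then yields $h\ge\frac12e^{-(1+\eta')w\cdot z}$ within $\delta'$ of $\sigma$.

Similarly, $f((1-\eta')w)>(1-\eta')w$. By (5), $e^{-(1-\eta')w\cdot z_\ell}$ is a supermartingale within $C\delta$ of $\sigma$. A trajectory that starts and ends within $\delta$ of $\sigma$ removes at most $2\delta N$ VNs, so it stays within $C\delta$. Hence $h\le e^{-(1-\eta')w\cdot z}$ within $\delta$ of $\sigma$. This proves (6).

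For (7), apply the Chernoff bound and (5) with $\theta=\pm t\psi$, using $f(\pm t\psi)=\pm te^a\psi+O(t^2)$.

For (8), conditioning on $H$ multiplies the transition probability from $s$ to $s'$ by

$$h(s')/h(s)\le2\exp\big((1+\eta')w\cdot z-(1-\eta')w\cdot z'\big).$$

Apply the Chernoff bound and (5) with $\theta=(1-\eta')w\pm t\hat\psi$. Since $f(w\pm t\hat\psi)=w\pm te^{-b}\hat\psi+O(t^2)$, each tail has probability at most

$$2\exp\big(-t\eta k/C+C(t^2+\eta'+\delta)k\big).$$

Choose $t$, $\eta'$, $\delta$ and $\delta'$ small, in that order. ∎

We next rule out two separate near-stalls. Call a state *slow* if $k\le\lambda N$ and its height is at least $\beta N$.

**Lemma 7.** *For each small $\alpha>0$ there is $\lambda\in(0,\alpha)$ such that the following holds outside a negligible event. Every slow state visited is within $\alpha$ of $\Sigma$, and any two of them are fewer than $\alpha N$ steps apart.*

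*Proof.* There are at most $LN$ steps, so it suffices to treat fixed step numbers. By Lemma 1,

$$\Pr(\text{ample, and slow at step }j)\le e^{CN\varphi(\lambda)}P_{\rm f}(\infty).\tag{9}$$

If the slow profile is farther than $\alpha$ from $\Sigma$, then for small $\lambda$ the repaired core is farther than $\alpha/2$. This adds a factor $e^{-c(\alpha)N}$ to (9). The first claim follows for small $\lambda$.

Let $\Sigma_0$ be a finite $\alpha$-net of $\Sigma$. Suppose that steps $j$ and $j'\ge j+\alpha N$ are slow and that the first claim holds at $j'$. The last $\lfloor\alpha N\rfloor$ steps before $j'$ then take place within $C\alpha$ of some $\sigma\in\Sigma_0$.

In that ball, a step through a CN at $u$ changes $\psi\cdot z$ by a bounded amount, with conditional mean $(e^a-1)\psi_u+O(\alpha)\ge c$. Let $\lambda$ be small compared with $\alpha$. By Azuma's inequality, these steps end with $k\le\lambda N$ with probability at most $e^{-c\alpha N}$, given the earlier history. Multiply by (9) and decrease $\lambda$ if necessary. ∎

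From now on, $\alpha$ is a small constant multiple of $\delta'$, so that every distance $C\alpha$ below is less than $\delta'$. We keep $\lambda$ and $\Sigma_0$ from Lemma 7.

### D. The Upper Bound

Suppose the decoder fails with $I$ iterations but not with unlimited iterations. Then $k_\ell\ge1$ and the height is at least $\beta N$ for all $\ell\le I$.

At most $\ell_0=\lceil d_vL/\lambda\rceil$ iterations have $k_\ell>\lambda N$. Hence slow states occur in both $[0,\ell_0]$ and $[I-\ell_0,I]$. By Lemma 7, outside a negligible event there is $\sigma\in\Sigma_0$ for which the following event $\mathcal G$ occurs: for all $\ell\in[\ell_0,I-\ell_0]$, the profile is within $\delta'$ of $\sigma$ and $k_\ell\ge1$.

Fix $\sigma$, and let $k_{\min}$ be the least $k_\ell$ on this interval. For $K\ge1$, let $\tau$ be the first $\ell\ge\ell_0$ with $k_\ell\le K$. Let $A$ be any event determined at time $\tau$ on which the state at $\tau$ is within $\delta'$ of $\sigma$. By (6),

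$$\Pr(A)\le2e^{CK}\Pr(A\cap H)\le2e^{CK}\Pr(A\mid H)\,P_{\rm f}(\infty).\tag{10}$$

Split $\mathcal G$ according to the value $K=\max(k_{\min},K_0)$, where $K_0$ is a large constant. Counting only iterations that start within $\delta'$ of $\sigma$, define:

- $S_1$, the sum of $k_\ell$ over those $\ell\in[\ell_0,\tau)$ at which (8) fails;
- $S_2$, the sum of $k_\ell$ over those $\ell\in[\tau,I-\ell_0)$ at which (7) fails;
- $S_3$, the number of $\ell\in[\tau,I-\ell_0)$ with $1\le k_\ell<K_0$.

With $c$ from Lemma 6, each iteration multiplies $\mathbb E[e^{cS_1/2}\mid H]$ by at most $1+4e^{-ck/2}\le5$. Therefore

$$\Pr(S_1\ge\eta IK\mid H)\le5^Ie^{-c\eta IK/2}.$$

The same bound holds for $S_2$, given the history at $\tau$.

When $k<K_0$, the decoder halts after one iteration with probability at least some $c_1=c_1(K_0)>0$. Indeed, it suffices that all the other edges of the recovered VNs hit distinct CNs of degree three. So $S_3\ge\eta I$ has conditional probability at most $(1-c_1)^{\eta I-1}$. This case arises only for $K=K_0$.

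By (10), the part of $\mathcal G$ on which $S_1\ge\eta IK$, $S_2\ge\eta IK$ or $S_3\ge\eta I$ has probability at most

$$P_{\rm f}(\infty)\Big[\sum_{K\ge K_0}4\cdot5^Ie^{CK-c\eta IK/2}+2e^{CK_0}(1-c_1)^{\eta I-1}\Big].\tag{11}$$

For large $K_0$, the bracket tends to zero as $I\to\infty$, uniformly in $N$.

Consider the rest of $\mathcal G$. Before $\tau$ we have $k_\ell>K$, so (8) fails fewer than $\eta I$ times. Each such iteration raises $\log(\hat\psi\cdot z)$ by at most $C$. Every other iteration lowers it by at least $b-\eta$. Hence

$$b\,(\tau-\ell_0)\le\log(N/K)+C\eta I+C.\tag{12}$$

After $\tau$, follow the quantity $\log^+(\psi\cdot z_\ell/K)$, which lies in $[0,\log(N/K)+C]$. It rises by at least $a-\eta$ whenever $k_\ell\ge K$ and (7) holds. There are at most $2\eta I$ other iterations. Each lowers it by at most $Ck_\ell/K$, for a total of at most $C\eta I$. Hence

$$a\,(I-\ell_0-\tau)\le\log(N/K)+C\eta I+C.\tag{13}$$

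Divide (12) by $b$ and (13) by $a$, and add. For large $I$ we obtain

$$K\le K^*:=Ne^{-(\kappa_--C\eta)I}.$$

This is impossible if $K^*<1$. Otherwise, by (10), it has probability at most $2e^{CK^*}P_{\rm f}(\infty)$. Summing over $\Sigma_0$ and using (11) gives, for large $I$ and $N$,

$$\log\frac{P_{\rm f}(I)}{P_{\rm f}(\infty)}\le\eta+C_\eta K^* .$$

Since $\eta$ is arbitrary, this proves the upper bounds in (b) and (c).

### E. The Lower Bound

For $\sigma\in\Sigma$, let $A_\sigma\subseteq H$ be the event that the core is within $2\alpha$ of $\sigma$. On $A_\sigma$ the final state is slow. An ample realization takes at least $\rho N/d_v>\lceil\alpha N\rceil$ steps. By Lemma 7, outside a negligible event, the state $\lceil\alpha N\rceil$ steps before the end has $k>\lambda N$. It is also within $C\alpha$ of $\sigma$.

Let $s^\circ$ be the first state visited with these two properties, and set $h(s^\circ)=0$ if there is none. Then

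$$\mathbb E\,h(s^\circ)\ge\Pr(A_\sigma)-e^{-cN}P_{\rm f}(\infty).\tag{14}$$

Restart full BP from the residual graph at $s^\circ$. Decoding is monotone in the erased set. So if the restarted decoder fails with $I$ iterations, the original decoder fails too.

Put $K=Ne^{-(\kappa(\sigma)+C_1\eta)I}$, where $C_1$ is a large constant, and assume $K\ge K_0$. For large $I$ we have $K<\lambda N$. Let $\tau$ be the first iteration of the restarted decoder with $k_\tau\le K$. Let $A$ be the event that (8) holds at all iterations before $\tau$.

As long as (8) holds, $\hat\psi\cdot z$ decreases geometrically. The profile therefore stays within $C\alpha$ of $\sigma$. For large $K_0$, the error terms $4e^{-ck_\ell}$ sum to at most $1/2$ along any such path. Thus $\Pr(A\mid H,s^\circ)\ge1/2$. On $A$,

$$K/C\le k_\tau\le K,\qquad(b+\eta)\,\tau\ge\log(N/K)-C_\eta .$$

We now remove the conditioning on $H$. By (6), $\Pr(A\cap H\mid s^\circ)\le e^{-cK}\Pr(A\mid s^\circ)$. Hence

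$$\Pr(A\mid s^\circ)\ge\tfrac12e^{cK}h(s^\circ).$$

Continue without conditioning. By the same argument, with probability at least $1/2$, (7) holds until $k$ exceeds $\lambda N$. This takes at least $(\log(N/K)-C_\eta)/(a+\eta)$ iterations. The profile stays within $C\alpha$ of $\sigma$, so the height stays above $\beta N$.

For large $C_1$ and $I$, the two phases together last at least $I$ iterations. With (14), this gives

$$P_{\rm f}(I)\ge\tfrac14e^{cK}\big(\Pr(A_\sigma)-e^{-cN}P_{\rm f}(\infty)\big).\tag{15}$$

For each large $N$, some $\sigma\in\Sigma_0$ has $\Pr(A_\sigma)\ge P_{\rm f}(\infty)/(2|\Sigma_0|)$. The logarithm of the ratio in (b) is then at least $cK-C_\eta$. This also holds for $K<K_0$, because the logarithm is nonnegative. The lower bound in (b) follows.

For (c), apply (15) to a profile with $\kappa(\sigma)=\kappa_-$. By dominance, $\Pr(A_\sigma)=e^{-o(N)}P_{\rm f}(\infty)$ along a subsequence. This completes the proof of Theorem 2. ∎

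## VI. Error Exponents: Sliding Window Decoding

Condition (W) is not assumed in this section. Define the exponent of the window decoder on long chains by

$$E(W,I_{\rm in},I_{\rm s})=\inf_L\ \liminf_{N\to\infty}-\frac1N\log P_{\rm f}.$$

Let $E(W)$ be the same quantity with unlimited iterations. It is nondecreasing in $W$, and it is at most $c_0/2$ by (4). Let $E_\infty$ be its limit.

**Theorem 3.** *Fix $\epsilon\in J$ and an integer $I_{\rm s}\ge1$.*

*(a) If $I_{\rm s}V<1$, then $E(W,I_{\rm in},I_{\rm s})=0$ for all $W$ and $I_{\rm in}$.*

*(b) If $I_{\rm s}V>1$, then $E_\infty>0$, and $E(W,I_{\rm in},I_{\rm s})\to E_\infty$ as $\min(W,I_{\rm in})\to\infty$.*

*Proof of (a).* Position $x$ is decided after $t_x=I_{\rm in}+xI_{\rm s}$ iterations. The window decoder recovers no more than full BP does in that time. So if $p_x^{(t_x)}>\beta$ for some $x$, then $P_{\rm f}\to1$ for $L>x$.

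Otherwise, $q_u^{(t_x)}\le(\beta/\epsilon)^{1/d_v}\le1/(2d_c)$ for all $x$ and all $u\le x$. By (2), $q^{(t_x+j)}_{x-jd_v}\le2^{-2^j}$. Taking $j=\lfloor\sqrt x\rfloor$ shows that $V\ge1/I_{\rm s}$, a contradiction. ∎

### A. Density Evolution Away From a Few Positions

For (b), we need a form of density evolution whose error does not grow with the number of iterations. We obtain it from martingales, in the spirit of the differential equation method [19], [25].

**Lemma 8.** *Fix a small $\delta>0$ and a finite chain. Consider a decoder that, in each iteration, uses the degree-one CNs in a prescribed set of active positions. There are random nonincreasing sequences $y_u(\ell)\in[0,1]$, equal to zero for $u<0$, and a random set of bad positions, with the following properties.*

*At each good position $u$, for all $\ell$ and all $i\sim u$,*

$$v_i(\ell)\le N\Big(\epsilon\prod_{u'\sim i}y_{u'}(\ell)+C\delta^2\Big).\tag{16}$$

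*If the good position $u$ is active in iteration $\ell+1$, then*

$$y_u(\ell+1)\le\min\Big\{F_u(y(\ell)),\ \sqrt{d_c\,n_u(\ell)/n}\Big\}+C\delta.\tag{17}$$

*There are at least $B$ bad positions with probability at most $e^{-c(\delta)BN+o(N)}$. The constants $C$ and $c(\delta)$ do not depend on $B$, the chain length or the schedule.*

*Proof.* Expose each iteration as in Lemma 5. First draw the edges at the active degree-one CNs. Then draw the sockets of the other edges of the recovered VNs. The channel is an initial stage, in which we reveal the erasures and draw the sockets of all unerased edges.

Start with $\hat q_u=\xi_u=1$, and let $P_u$ be the current number of unexposed edges at $u$. Multiply $\hat q_u$ by $1-1/P_u$ at each draw of an edge at $u$. Multiply $\xi_u$ by the same factor at each draw of a socket. Then $P_u=n\,\xi_u\hat q_u$ at all times, and $P_u=n_u$ between iterations.

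We follow two families of processes.

- Let $\tilde v_i$ count the erased VNs at $i$ that have not been found. A draw of an edge at $u\sim i$ multiplies its conditional mean by $1-1/P_u$. Hence $\tilde v_i/\prod_{u\sim i}\hat q_u$ is a martingale. We start it at $\epsilon N$ by revealing the erasures one at a time.

- For $j\ge2$, let $\mu_{u,j}$ count the sets of $j$ unexposed sockets on a common CN at $u$. Draws of edges do not change it. A draw of a socket multiplies its conditional mean by $1-j/P_u$. We follow $\mu_{u,j}/\xi_u^j$, which starts at $\frac n{d_c}\binom{d_c}j$.

Freeze a process once one of its positions has $P_u\le\delta^2n$. Each process is affected by $O(N)$ draws. Its increments are $O_\delta(1)$, and its total drift is $O_\delta(1)$. Call $u$ *bad* if a process involving $u$ ever departs from its initial value by more than $\delta^3N$.

If $B$ positions are bad, at least $B'=\lceil B/d_v\rceil$ processes depart. Fix such a set of processes and the signs of their departures, and stop each process when it departs. The signed sum moves by at least $B'\delta^3N$ in $O(B'N)$ increments of size $O_\delta(1)$. Azuma's inequality and a finite union bound give the probability estimate.

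Put $y_u=\hat q_u$ if $n_u>\delta^2n$, and $y_u=0$ otherwise. If the process of $i$ is frozen, then $v_i\le\delta^2n$. If it is not, then $v_i\le(\epsilon+\delta^3)N\prod_{u'\sim i} y_{u'}$. This proves (16).

For (17) we may assume $n_u>\delta^2n$ and $\hat q_u>\delta$, since otherwise $y_u\le\delta$ already. Then

$$n_u-z_u=\sum_{j\ge2}(-1)^jj\,\mu_{u,j}\le n\,\xi_u\,g(\xi_u)+C\delta^3N .$$

The iteration multiplies $\hat q_u$ by $(n_u-z_u)/n_u$. Its new value is therefore at most $\min\{\hat q_u,g(\xi_u)\}+C\delta$.

Substituting (16) into $\xi_u=\sum_{i\sim u}v_i/(n\hat q_u)$ gives the first bound in (17). The second follows from $\min\{\hat q_u,d_c\xi_u\}\le\sqrt{d_c\xi_u\hat q_u}$. ∎

### B. The Race Between the Wave and the Window

*Proof of Theorem 3(b).* Clearly $E(W,I_{\rm in},I_{\rm s})\le E(W)\le E_\infty$. Fix $W_0\ge d_v$ and $\eta>0$. We show that $E(W,I_{\rm in},I_{\rm s})\ge E(W_0)-\eta$ for large $W$ and $I_{\rm in}$.

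We apply Lemma 8 to a weaker decoder. In it, a CN position is active only if it lies in the window together with all its VN positions. We let its window keep sliding on a chain of length $L+2W$, which does not alter the decisions on the first $L$ positions. Negative positions count as good and active.

Put $\zeta=2\sqrt{d_c\beta}$. For small $\beta_0$ we have $\zeta\le1/(4d_c)$ and $\zeta^3\le\beta/2$.

*1) Free propagation.* Run the recursion $\bar y\mapsto\min\{\bar y,F(\bar y)\}$ on $\mathbb Z$, starting from $\zeta$ for $u\le0$ and $1$ for $u>0$. Choose $\nu\in(1/I_{\rm s},V)$. For large $T_1$ we have $q_u^{(T_1)}\le\zeta/4$ for all $u\le\nu T_1$.

Let $\Lambda\ge1$ be a Lipschitz constant of $F$ in the supremum norm. By (2), after $j=O(\log T_1)$ iterations, $\bar y_u\le\zeta\Lambda^{-T_1}/4$ for $u\le-jd_v$. Induction on $\ell$ then gives

$$\bar y_u(j+\ell)\le q^{(\ell)}_{u+jd_v}+\zeta\Lambda^{\ell-T_1}/4 .$$

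Put $T=T_1+j$ and $m=\lfloor\nu T_1\rfloor-jd_v$. For large $T_1$ we have $m\ge T/I_{\rm s}$, and $\bar y_u(T)\le\zeta/2$ for $u\le m$.

Fix $T$ and $m$, and then take $\delta$ small. Suppose that $[x-D,x]$ is good and active, with $y\le\zeta$ on it. For a sufficiently large even $D=D(\delta)\ge m+Td_v$, the following two statements hold.

- **(P1)** If $(x,x+D]$ is also good and active, then $y\le\zeta$ on $[x-D,x+m]$ after $T$ iterations. This follows by comparing (17) with the recursion for $\bar y$. The accumulated error is $O_T(\delta)$.

- **(P2)** After $D$ iterations, the $d_v$ VN positions starting at $x-D/2$ hold at most $C\delta N$ unrecovered bits. Indeed, by (2) and (17), each iteration divides the maximum of $y$ by four, up to an error $C\delta$, at the price of $d_v$ positions at each end. Now apply (16).

*2) The front.* Choose $B$ with $c(\delta)B\ge c_0$, and assume that at most $B$ positions are bad. Put $Y=(B+1)(D+1)$ and $Z=Y+W_0$. Let $T'\ge2D$ be a large constant, chosen below.

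We move a *front* $x$, starting from $x=-1$, and maintain two properties. First, $[x-D,x]$ is good, with $y\le\zeta$ on it. Second, every VN position $i\le x-d_v$ holds fewer than $\beta N$ unrecovered bits. Before each move we wait until the window has reached $x+Z$.

If $(x,x+D]$ is good, we make a *free move*. It takes $T$ iterations and advances $x$ by $m$. Both properties persist, by (P1) and (16).

Otherwise we make a *pause* of $T'$ iterations. If some VN position $i\le x+Y$ still holds at least $\beta N$ bits at its end, the front is *stuck*. If not, then $n_u<\beta n$ for all $u\le x+Y$. By (17), one more iteration gives $y_u\le\zeta$ at every good $u\in(x,x+Y]$.

This interval consists of $B+1$ blocks of length $D+1$, one of which is entirely good. We move $x$ to the right end of that block. The move passes a bad position, so there are at most $B$ pauses.

*3) The window stays behind.* At iteration $t$, define the *lead* as $x-(t-I_{\rm in})/I_{\rm s}$. It starts at $I_{\rm in}/I_{\rm s}-1$, and after a wait it is at least $W-Z-2$. A completed free move does not reduce it. A pause, with its extra iteration, reduces it by at most $T'+1$.

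Hence the lead always exceeds $\min(I_{\rm in}/I_{\rm s},W)-C_2$, where $C_2$ does not depend on $L$, $W$ or $I_{\rm in}$. For large $W$ and $I_{\rm in}$, the interval $[x-D,x+Z]$ is therefore active during every move and pause, as we assumed. Unless it gets stuck, the front reaches $L+d_v$, and the decoder succeeds.

*4) A stuck front is almost a stall.* Suppose the front is stuck at $x$ because of position $i\in(x-d_v,x+Y]$. Let $U$ be the set of nonnegative positions in $[x-D/2,x+Z]$.

An active CN has degree one in at most one iteration. So at some iteration in the second half of the pause, $U$ contains at most $\lambda N$ degree-one CNs, where $\lambda=C(D+Z)/T'$.

Let $R$ be the set of VNs at positions $\ge x-D/2$ that are unrecovered at that iteration. By (P2), it has at most $C\delta N$ degree-one CNs at positions below $x-D/2+d_v-1$. At the other positions of $U$, its degrees are those of the residual graph.

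Repair $R$ on $U$ by Lemma 1. The resulting set has at least $\beta N$ VNs at $i$, and no degree-one CN at any position up to $i+W_0$. The decoder with window $W_0$ therefore fails at $i$, even with unlimited iterations. After a union bound over $x$ and $i$, the exponent of getting stuck on an ample realization is at least

$$E(W_0)-C\varphi(C\delta)-C(D+Z)\,\varphi(\lambda).$$

Choose $\delta$ so that the second term is below $\eta/2$. This fixes $D$, $B$ and $Z$. Then choose $T'$ so that the third term is below $\eta/2$.

The two excluded events, too many bad positions and a realization that is not ample, have exponent at least $c_0>E(W_0)$. None of our choices depends on $L$. Hence $E(W,I_{\rm in},I_{\rm s})\ge E(W_0)-\eta$.

Finally, if no position is bad, there is no pause and the decoder succeeds. Thus $E_\infty\ge c(\delta)>0$. ∎

## VII. Conclusion and Discussion

For failures of linear size, no fixed iteration budget is free. As $N$ grows, almost every frame lost by a limited decoder would not have been lost by the unlimited one. Near the threshold, the loss under full BP is set by the time needed to enter and leave a near-stall, and it disappears at a budget of order $\log N$. These asymptotic statements do not conflict with the good fit that [14] reports at moderate $N$. They show that a model which is to remain valid as $N\to\infty$ must let the wave slow down as it approaches a stall.

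For window decoding, the wave speed alone decides whether the full exponent can be approached. Once the window is slower than the wave, a large window and a large initial budget can absorb the delays caused by near-stalls. The number of iterations per shift need not grow.

Several questions remain open. We have not computed the dominant profiles, and $\kappa_\pm$ may depend on $L$. If the dominant profile is unique up to reflection of the chain, then $\kappa_-=\kappa_+$, and Theorem 2 gives a sharp cutoff at $\kappa_-^{-1}\log N$ iterations. We have not proved this uniqueness. Theorem 3 gives no rate of convergence in $W$ and does not cover the case $I_{\rm s}V=1$.
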